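# Coresets for Gaussian Mixture Models under Deletions: How Many Passes?

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces a large point set by a few weighted points that have nearly the same cost under every model in a given family. Fix $k$ and $d$, and consider mixtures of $k$ Gaussians of any shape on the grid $\{-M,\dots,M\}^d$. One pass and polylogarithmic memory suffice to build a coreset as long as points are only inserted. The known way to support deletions stores the whole input.

We determine what deletions cost. For mixtures of $k$ Gaussians and a uniform noise component, polylogarithmic memory suffices with
$$k\lfloor d/2\rfloor+1$$
passes. With one pass fewer, every randomized algorithm needs $M^{\Omega(1)}$ bits, even to estimate the negative log-likelihood within a factor of $M^{\Omega(1)}$. Without the noise component, the threshold lies between $(k-1)\lfloor d/2\rfloor+1$ and $k\lfloor d/2\rfloor+1$. If only the $j$ largest eigenvalues of each covariance matrix are free, the threshold with noise is exactly $k\lceil j/2\rceil+1$.

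Both bounds rest on one fact: a pass can always find two more of the points that span a Gaussian, and in the worst case it finds no more.

# 1 Introduction

We first describe the problem, then review earlier work and state our results.

## 1.1 Background

**Gaussian mixture models.** A mixture of $k$ Gaussians ($k$-GMM) $\theta$ is scored on a data set $P$ by its negative log-likelihood $L(P,\theta)$. An $\varepsilon$-coreset approximates $L(P,\theta)$ within a factor of $1\pm\varepsilon$ for all $\theta$ at once. It can therefore be used with models, constraints and regularizers that are chosen after the data is gone. The input is an arbitrary multiset of grid points.

**Shapes and noise.** A covariance matrix has *$j$ free axes* if its $d-j$ smallest eigenvalues are equal. The case $j=0$ gives spheres of any radius, and $j=d-1$ gives Gaussians of any shape. The cases in between are the mixtures of probabilistic PCA [TB99]. A mixture may also have a uniform *noise component*, the standard way to model outliers [BR93].

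**Deleting points.** Merge-and-reduce trees turn a coreset construction into a one-pass algorithm for insertions. They do not handle deletions in small memory, because a discarded point may become important after others are removed. We ask whether small memory is possible at all, and how many times the updates must then be read.

## 1.2 Related Work

**Coresets for mixtures.** Nearly spherical Gaussians were treated in [FFK11, LFKF18]. Feldman, Kfir and Wu [FKW19] removed the restriction on shape. Their coreset for $n$ grid points has size $(\log M)^{g(d,k)}\log^2 n/\varepsilon^2$. They maintain it in one pass under insertions, and in linear memory under deletions. They also ask about covariance matrices with $j$ unrestricted eigenvalues.

**Projective clustering.** The construction in [FKW19] is a reduction to fitting $k$ flats. Coresets for that problem go back to Edwards and Varadarajan [EV05], and were developed in [VX12, TWZBF22]. We borrow from [EV05] the use of rings around flats spanned by input points. Our Lemma 3.4 is a variant of their simplex lemma.

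**Streams with deletions.** One pass and polylogarithmic memory suffice for $k$-median [FS05, BFLSY17], and for width and $\varepsilon$-kernels in fixed dimension [AN12, Cha16]. Polynomial lower bounds are known against adaptive adversaries [HK20] and for diameter in general metrics [KPSW25]. We know of no published result on the number of passes needed for mixtures or for projective clustering.

**Lower bound techniques.** Algorithms that support deletions can be converted to linear sketches [LNW14], also for several passes [AHLW16]. Conversions for short streams appear in [HLY19, JLY26]. Section 5 follows the method of [HLY19], which uses Chang's lemma [Cha02]. We give a full proof because we need several passes, short streams and real measurements together. Gaussian weights were used against linear sketches in, for example, [CKL22]. Lemma 6.1 is the classical smoothing property of line averages, which also underlies the high-low method [GSW19].

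## 1.3 Our Contribution

Let $0\le j<d$ and
$$q=k\lceil j/2\rceil .$$
For Gaussians of any shape, $q=k\lfloor d/2\rfloor$. We prove the following for mixtures of $k$ Gaussians with $j$ free axes.

(i) **An algorithm with $q+1$ passes.** It returns an $\varepsilon$-coreset in polylogarithmic memory, with or without a noise component. The coreset has size $(d\log M)^{g(j,k)}/\varepsilon^2$. This is independent of the number of points, and polynomial in $d$ for fixed $j$ and $k$. See Theorem 7.1.

(ii) **A matching lower bound.** With a noise component, $q$ passes require polynomial memory. This holds for arbitrary randomized algorithms, for streams of polynomial length that are fixed in advance, and for polynomial approximation factors. See Theorem 7.2.

(iii) **Mixtures without noise.** One extra Gaussian can replace the noise component in (ii). This determines the number of passes up to an additive $\lceil j/2\rceil$, for every $k$. See Corollary 7.3.

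(iv) **Projective clustering.** The same exact threshold holds for truncated squared distances to $k$ flats of dimension $j$. Without truncation the number of passes is $\Theta(jk)$ for $j,k\ge2$. See Corollary 7.4.

## 1.4 Novel Technique: Two Points per Pass

Fix an input point $p$ and a mixture. Sample a point from a region that contains $p$, use it to shrink the region, and repeat. If a typical sample is about as expensive as $p$, then $p$ is well represented by that region. Otherwise every sample is cheap for some Gaussian. When one Gaussian has collected $j+2$ samples, they force $p$ to be cheap too, which is a contradiction. A family of periodic *stripes*, fixed before each pass, lets some Gaussian collect two samples in that pass.

Two points determine a segment, and segments give the lower bound. We show that a heavy random segment, together with a very light background, hides a whole smaller instance next to it for one pass. We nest $q$ such segments and put a single point at the end. The $k$ Gaussians can cover all $q$ segments, so this last point dominates the negative log-likelihood.

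## 1.5 Road Map

Section 2 gives definitions. Sections 3 and 4 develop the algorithm. Sections 5 and 6 develop the lower bound and do not depend on Sections 3 and 4. Section 7 proves the main theorems.

# 2 Problem Statement

**Notation.** Let $M\ge4$, $X=\{-M,\dots,M\}^d$ and $N=|X|$. The input $P$ is a nonempty multiset of points of $X$. Sums and cardinalities over $P$ count multiplicity. We write $\operatorname{aff}$ for the affine hull and $\mathrm{TV}$ for total variation distance. For a positive semidefinite matrix $A$, let $\|v\|_A=\sqrt{v^TAv}$.

## 2.1 Likelihood of Gaussians

The family $\vartheta^+_{k,j}$ consists of the mixtures whose density at $x\in X$ is
$$\Pr(x\mid\theta)=\frac{\omega_0}{(2M)^d}+\sum_{i=1}^k\omega_i\,\frac{\exp\big(-\frac12\|x-\mu_i\|_{\Sigma_i^{-1}}^2\big)}{\sqrt{\det(2\pi\Sigma_i)}}.$$
Here $(\omega_0,\dots,\omega_k)$ is a probability vector, and each $\Sigma_i$ has $j$ free axes and eigenvalues at least $1$. A lower bound on the eigenvalues is also assumed in [FFK11, FKW19]. The subfamily with $\omega_0=0$ is $\vartheta_{k,j}$.

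Put $L(x,\theta)=-\ln\Pr(x\mid\theta)$ and $L(P,\theta)=\sum_{x\in P}L(x,\theta)$. Let $\ell_0(x),\dots,\ell_k(x)$ be the negative logarithms of the $k+1$ terms above. Then $\ell_0$ is constant, and $\ell_i(x)=c_i+\frac12\|x-\mu_i\|^2_{\Sigma_i^{-1}}$ with $c_i\ge0$ for $i\ge1$. Define $\operatorname{cost}(x)=\min_{0\le i\le k}\ell_i(x)$. Since $\Pr(x\mid\theta)\le1/2$,
$$L(x,\theta)\le\operatorname{cost}(x)\le L(x,\theta)+\ln(k+1)\le(k+1)L(x,\theta).\tag{1}$$

**Definition 2.1 (coreset).** A weighted subset $(C,u)$ of $P$ is an *$\varepsilon$-coreset* for a family $\vartheta$ if $\sum_{x\in C}u(x)L(x,\theta)\in(1\pm\varepsilon)L(P,\theta)$ for every $\theta\in\vartheta$.

## 2.2 Streams with Deletions

A *stream* is a sequence of updates, each inserting or deleting one copy of a point of $X$. Multiplicities never become negative, and $P$ is the final multiset. An algorithm with $S$ bits has at most $2^S$ states and reads the same stream in every pass. In the lower bound, its transitions may depend on the pass number and on a free random string. A query $\theta$ is presented after the last pass.

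The algorithm uses three known results.

**Theorem 2.2.**

(a) [JW18] One pass over a stream of length $n$, with $\log^{O(1)}(Nn/\delta)$ bits, suffices to draw a uniform element of the final multiset, up to total variation error $\delta$.

(b) [HW87, LLS01] Consider a family of sets of VC-dimension $D$. With probability $1-\delta$, an i.i.d. sample of size $O((D+\log(1/\delta))/\eta^2)$ estimates the measure of every set in the family within $\pm\eta$.

(c) [KM97; AB99, Theorem 8.14] Suppose the sets of a family are described by $W$ real parameters, and membership is decided by $O(W)$ arithmetic operations and comparisons and at most $b$ exponentials, where $b\ge1$. Then the VC-dimension is $O(W^2b^2)$.

# 3 From Rings and Stripes to Simplices

This section defines the regions from which we sample. Throughout, $G$ is either empty or the affine hull of at most $j+1$ grid points. A *scale* is a number $2^u$ with $u$ an integer and $|u|\le(j+2)\log_2(4dM)$.

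Put $\psi_\emptyset(x)=x$. For $G\ne\emptyset$ and $x\notin G$, put $\psi_G(x)=vv^T\in\mathbb R^{d^2}$, where $v$ is the unit vector pointing to $x$ from its projection on $G$.

**Definition 3.1 (rings and stripes).** A *ring* of $G\neq\emptyset$ is a set
$$\{x\in X:\lambda\le\operatorname{dist}(x,G)<2\lambda\}.$$
A *stripe* of $G$ is a set
$$\{x\in X\setminus G:\lfloor\psi_G(x)_a/\lambda\rfloor\equiv b\pmod 8\}.$$
Here $\lambda$ is a scale, $a$ is a coordinate and $b$ is an integer.

The squared distance from a grid point to $G\ne\emptyset$ is a ratio of integer Gram determinants. Hence a nonzero distance lies in
$$\big[(2M\sqrt d)^{-j},\;2M\sqrt d\,\big].\tag{2}$$
In particular, the rings of $G$ partition $X\setminus G$.

The stripes of $G$ let us stay away from $\operatorname{aff}(G\cup\{x\})$ without knowing $x$ in advance.

**Lemma 3.2 (stripes).** Let $G$ be spanned by at most $j$ grid points, let $x\in X\setminus G$, and put $G'=\operatorname{aff}(G\cup\{x\})$. Every $p\in X\setminus G'$ lies in a stripe $H$ of $G$ such that
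$$\operatorname{dist}(x',G')\ge\frac{\operatorname{dist}(p,G')}{8d}$$
for all $x'\in H$ in the same ring of $G$ as $p$. If $G=\emptyset$, this holds for all $x'\in H$.

*Proof.* Write $\psi=\psi_G$. If $G=\emptyset$ then $\operatorname{dist}(z,G')=\|\psi(z)-\psi(x)\|_2$. Otherwise, since $\|vv^T-v'v'^T\|_2^2=2-2\langle v,v'\rangle^2$ for unit vectors, every $z\notin G$ satisfies
$$\operatorname{dist}(z,G')=\operatorname{dist}(z,G)\,\|\psi(z)-\psi(x)\|_2/\sqrt2 .\tag{3}$$

Let $\Delta=\|\psi(p)-\psi(x)\|_\infty$ be attained in coordinate $a$. By (2) and (3) there is a scale $\lambda\in(\Delta/4,\Delta/2]$. Let $H$ be the stripe with parameters $a,\lambda$ that contains $p$.

The integers $\lfloor\psi(p)_a/\lambda\rfloor$ and $\lfloor\psi(x)_a/\lambda\rfloor$ differ by $2$, $3$ or $4$. So for $x'\in H$, the integers of $x'$ and $x$ differ by at least $2$. Therefore
$$\|\psi(x')-\psi(x)\|_2\ge\lambda\ge\Delta/4\ge\|\psi(p)-\psi(x)\|_2/(4d).$$
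For $G\ne\emptyset$, combine this with (3) and $\operatorname{dist}(x',G)\ge\operatorname{dist}(p,G)/2$. ∎

**Definition 3.3 (chain).** Given $p$ and points $x_0,\dots,x_l$ with $l\le j+1$, put $F_a=\operatorname{aff}\{x_0,\dots,x_a\}$ and $\rho_a=\operatorname{dist}(p,F_a)$. The sequence is a *chain for $p$* if, for $1\le b\le l$,

(C1) $\operatorname{dist}(x_b,F_{b-1})\ge\rho_{b-1}/(8d)>0$, and

(C2) $\operatorname{dist}(x_b,F_a)\le2\rho_a$ for all $0\le a\le b-2$.

The chain is *complete* if $\rho_l=0$ or $l=j+1$.

There is no upper bound on $\operatorname{dist}(x_b,F_{b-1})$. This matters, because a stripe gives none.

**Lemma 3.4 (complete chains).** Let $A$ be positive semidefinite, with largest eigenvalue of multiplicity at least $d-j$. Every complete chain for $p$ satisfies
$$\|p-x_0\|_A\le(17d)^{j+1}\max_b\|x_b-x_0\|_A .$$

*Proof.* Denote the maximum by $R$. Let $e_1,\dots,e_l$ be the Gram–Schmidt orthonormalization of the vectors $x_b-x_0$, and put $\eta_b=\rho_{b-1}\|e_b\|_A$.

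Write $x_b-x_0=\sum_{a\le b}c_{ba}e_a$. By (C1), $c_{bb}\ge\rho_{b-1}/(8d)$. By (C2), $|c_{ba}|\le\operatorname{dist}(x_b,F_{a-1})\le2\rho_{a-1}$ for $a<b$. Solving for $e_b$ gives $\eta_b\le8d(R+2\sum_{a<b}\eta_a)$. By induction,
$$R+2\sum_{a\le l}\eta_a\le(17d)^lR .$$

Next write $p-x_0=\sum_a\gamma_ae_a+w$, where $|\gamma_a|\le\rho_{a-1}$ and $\|w\|_2=\rho_l$. It suffices to show that $\|w\|_A\le\sum_a\eta_a$. This is clear if $\rho_l=0$. Otherwise $l=j+1$, so the span of $e_1,\dots,e_l$ contains a unit vector $e$ of the top eigenspace of $A$. Then
$$\|w\|_A\le\rho_l\|e\|_A\le\rho_l\sum_a\|e_a\|_A\le\sum_a\eta_a.\qquad∎$$

# 4 From Simplices to Sensitivity

We now give the algorithm. Its only operation on the stream is to count and to sample inside regions that were fixed before the pass. We call these regions *cells*. Let $c_0$ be a large absolute constant, $D=c_0d^4k^4$, and $C_1=10(17d)^{2j+2}$.

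---

**Algorithm 1:** Dynamic-GMM-Coreset$(\mathit{stream},k,j,m)$

**Input:** A stream with final multiset $P$, integers $k,j$, and a sample size $m$.

**Output:** A weighted set $(C,u)$; see Theorem 7.1.

1. Set $\Pi:=\emptyset$ and let $\mathcal K$ be an empty list.
2. **For** $t:=1$ to $q+1$:
   - Let $\mathcal B$ be the family of all rings and stripes of all flats spanned by at most $j+1$ points of $\Pi$, including the empty flat.
   - Let $\mathcal K_t$ consist of $X$ and all intersections of at most $k(j+2)$ sets of $\mathcal B$.
   - Read the stream once. For each $K\in\mathcal K_t$, count $|P\cap K|$ and draw independent uniform points of $P\cap K$: namely $\lceil c_0(D+\ln((q+1)|\mathcal K_t|))\rceil$ *pivots* and $m$ *reserve points*.
   - Append the cells that meet $P$ to $\mathcal K$, and add their pivots to $\Pi$.
3. Define $\displaystyle s(x):=\frac1{|\mathcal K|}\sum_{K\in\mathcal K:\,x\in K}\frac1{|P\cap K|}$.
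4. **Repeat** $m$ times: choose $K\in\mathcal K$ uniformly, and add its next unused reserve point $x$ to $C$ with weight $1/(m\,s(x))$.

---

Each flat has $O(d^2(j+1)\log(dM))$ rings and stripes. By induction on $t$, the numbers of cells and pivots are at most $(d\log M)^{g(j,k)}$, where $g$ depends only on $j$ and $k$. They do not depend on $m$.

Call the pivots *good* if, for every $K\in\mathcal K$, every union of $k$ open ellipsoids that contains at least half of $P\cap K$ contains a pivot of $K$. By Theorem 2.2(b),(c) and a union bound in each pass, the pivots are good with probability at least $0.99$.

**Lemma 4.1 (sensitivity).** If the pivots are good, then for every $p\in P$ and $\theta\in\vartheta^+_{k,j}$,
$$\frac{L(p,\theta)}{L(P,\theta)}\le\mathfrak S\cdot s(p),\qquad\text{where }\mathfrak S=2(k+1)C_1|\mathcal K| .$$

*Proof.* Put $\tau=\operatorname{cost}(p)/C_1$, and call $x$ *cheap* if $\operatorname{cost}(x)<\tau$. Since $\ell_0\ge\operatorname{cost}(p)$, a cheap point has $\ell_i(x)<\tau$ for some $i\ge1$. Thus the cheap points form a union of at most $k$ open ellipsoids.

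Suppose that some cell $K\ni p$ has fewer than half of $P\cap K$ cheap. By (1), $L(P,\theta)\ge|P\cap K|\,\tau/(2(k+1))$ and $L(p,\theta)\le C_1\tau$, which proves the lemma. We may therefore assume that every cell containing $p$ has a cheap pivot, and derive a contradiction.

We grow $k$ chains for $p$, initially empty. Chain $i$ will consist of pivots with $\ell_i<\tau$.

**No chain can become complete.** If chain $i$ is nonempty, then $c_i<\tau$, and its points are within $\sqrt{2\tau}$ of $\mu_i$ in the norm of $A=\Sigma_i^{-1}$. If the chain were complete, Lemma 3.4 would give $\|p-\mu_i\|_A\le3(17d)^{j+1}\sqrt{2\tau}$. Then $\ell_i(p)<C_1\tau=\operatorname{cost}(p)$, which is impossible.

**Every pass adds two points to some chain.** Consider pass $t$, and suppose the chains consist of pivots from earlier passes. Let $G_i$ be the affine hull of chain $i$ at this time. For every nonempty prefix of every chain, take the ring of its affine hull that contains $p$. These rings exist because no chain is complete, and there are at most $k(j+1)$ of them. Let $K\in\mathcal K_t$ be their intersection.

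Repeat the following step. Take a cheap pivot $x$ of $K$, choose $i\ge1$ with $\ell_i(x)<\tau$, and append $x$ to chain $i$.

- Suppose $x$ is the first point added to chain $i$ in this pass. The rings give (C1) and (C2). The new chain is not complete, so Lemma 3.2 applies to $G_i,x,p$ and gives a stripe $H$. Replace $K$ by $K\cap H$ and continue.
- Suppose $x$ is the second such point. The stripe chosen for chain $i$ gives (C1). The rings give (C2), since it involves only prefixes that existed before this pass. Stop.

The process stops after at most $k+1$ steps and uses at most $k$ stripes. So $K$ always belongs to $\mathcal K_t$ and contains $p$.

**Counting.** Over $k\lceil j/2\rceil+1$ passes, some chain receives two points at least $\lceil j/2\rceil+1$ times. It reaches $j+2$ points and becomes complete, a contradiction. ∎

# 5 From Streaming Algorithms to Linear Measurements

We turn to the lower bound. From now on $q$ is a constant. The notation $o(1)$ refers to $N\to\infty$ and is uniform over algorithms and inputs.

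**Definition 5.1 (scheme).** A *$t$-round scheme of width $r$* is a randomized procedure with access to an unknown real vector. In each of $t$ rounds it chooses linear functionals, based on earlier answers, and receives their exact values. It uses at most $r$ functionals in total.

**Lemma 5.2 (shift invariance).** Let $E$ be a Euclidean space of dimension at most $N$, let $T=N^2$, and let $h\ge1$. Let $Z_1,\dots,Z_T$ be independent, where $Z_i$ is a standard Gaussian in $E$ conditioned on a set of measure $\beta_i$. Suppose $\prod_i\beta_i\ge e^{-hT}$. Then there is a subspace $V\subseteq E$ of dimension at most $48h$ such that $Z=\sum_iZ_i$ satisfies
$$\mathrm{TV}(Z,Z+v)=o(1)\qquad\text{for all }v\in E\cap V^\perp\text{ with }\|v\|_2\le1/N .$$

*Proof.* We may assume $48h<\dim E$, since otherwise $V=E$ works. At least half of the indices have $\beta_i\ge e^{-2h}$. Adding an independent vector does not increase total variation, so we keep only these $T'\ge T/2$ summands.

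Let $f_i$ be their densities and $f$ the density of their sum. Each $f_i$ is at most $e^{2h}$ times the Gaussian density, so $\|f_i\|_2^2\le e^{2h}$. We use the convention $\hat f(\xi)=\int f(z)e^{-2\pi\mathrm i\langle\xi,z\rangle}dz$. Define
$$\Gamma=\Big\{\xi\in E:\frac1{T'}\sum_i|\hat f_i(\xi)|>\frac12\Big\}.$$
Outside $\Gamma$, the AM–GM inequality gives $|\hat f|\le2^{2-T'}\cdot\frac1{T'}\sum_i|\hat f_i|^2$. By Plancherel's theorem,
$$\int_{E\setminus\Gamma}|\hat f|\le2^{2-T'}e^{2h}.\tag{4}$$

**The subspace.** Greedily choose $\xi_1,\dots,\xi_r\in\Gamma$, each at distance more than $\sqrt N$ from the span of the previous ones, until this is impossible. Let $V$ be their span. For each $i$ consider
$$R_i(z)=\prod_{l=1}^r\Big(1+\tfrac14\cos(2\pi\langle\xi_l,z\rangle+\alpha_{il})\Big),$$
where the phase $\alpha_{il}$ makes the mean of the $l$th cosine under $f_i$ equal to $|\hat f_i(\xi_l)|$.

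Every nonzero $\{0,\pm1\}$-combination of the $\xi_l$ has length more than $\sqrt N$. Expanding the product shows that the Gaussian mean of $R_i$ is at most $1+3^Ne^{-2\pi^2N}\le2$. By Jensen's inequality and $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$,
$$\sum_{l=1}^r\Big(\frac{|\hat f_i(\xi_l)|}4-\frac1{16}\Big)\le\mathbb E\ln R_i(Z_i)\le\ln(2e^{2h})\le3h .$$
Averaging over $i$ gives $r\le48h$.

**The shift.** Let $v$ be as in the statement. Every $\xi\in\Gamma$ is within $\sqrt N$ of $V$, so $|\langle\xi,v\rangle|\le N^{-1/2}$. Fix a real Schwartz function $\kappa$ on $\mathbb R$ with $0\le\hat\kappa\le1$ and $\hat\kappa=1$ on $[-1,1]$. Put
$$f^*(z)=\int f(z-tv)\,N^{-1/2}\kappa(N^{-1/2}t)\,dt .$$
The Fourier transform of $f^*$ is $\hat f(\xi)\hat\kappa(\sqrt N\langle\xi,v\rangle)$, which equals $\hat f$ on $\Gamma$. Hence (4) bounds $\|f-f^*\|_\infty$. Also, $\|f^*-f^*(\cdot-v)\|_1\le N^{-1/2}\|\kappa'\|_1$.

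Let $Q$ be the cube in $E$ of side $2N^3$ centered at the origin. The mass of $f$ outside $Q$ is at most $2N^3e^{2h-N^2/2}=o(1)$. Therefore
$$\int\big(f-f(\cdot-v)\big)_+\le o(1)+N^{-1/2}\|\kappa'\|_1+2(2N^3)^N\,2^{2-T'}e^{2h}=o(1).\qquad∎$$

**Lemma 5.3 (from passes to rounds).** For every $y\in\mathbb R^X$ with entries at least $N^3$ and $\|y\|_2\le N^6$, there is a random sequence of updates $\mathrm{str}(y)$ with the following properties.

(i) With probability $1-o(1)$ it is a stream of length at most $N^{4q+9}$, and the final multiplicity of each $x$ lies in $[y_x-N^3,y_x]$.

(ii) For every deterministic $q$-pass algorithm with $S\ge1$ bits there is a $q$-round scheme of width $96q^2S$, independent of $y$, whose output on $y$ is within total variation $o(1)$ of the final state of the algorithm on $\mathrm{str}(y)$.

*Proof.* **The stream.** Let $T=N^2$ and $\sigma_t=N^{4(q-t)+7}$. Take independent standard Gaussians $Z^t_i\in\mathbb R^X$ for $1\le t\le q$ and $1\le i\le T$. Put
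$$w_q=y,\qquad w_{t-1}=w_t-\sigma_t\sum_iZ_i^t .$$
An integer vector defines a *block* of unit updates, applied coordinate by coordinate. The sequence $\mathrm{str}(y)$ consists of:

- the block $\sigma_0\mathbf 1$;
- for $t=q,q-1,\dots,1$, *group $t$*, made of the blocks $\lfloor\sigma_tZ^t_1\rfloor,\dots,\lfloor\sigma_tZ^t_T\rfloor$;
- the blocks $\lfloor w_0\rfloor$ and $-\sigma_0\mathbf 1$.

Without rounding, the blocks would sum to $y$. Rounding lowers each entry by at most $qT+1\le N^3$. With probability $1-o(1)$, all Gaussian coordinates are at most $N$ in absolute value. The middle blocks then move each multiplicity by $O(N^{4q+6})\le\sigma_0$ in total. This proves (i).

**Responders.** A *responder* holds a vector $w$ and has private randomness and unlimited memory. In each of $q$ rounds it receives a state from a partner and returns a state. It is *$t$-linear* if it accesses $w$ as a $t$-round scheme during its first $t$ rounds. Afterwards it may read all of $w$.

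Let $\mathcal R_t(w)$ be the responder that sets $w_t=w$ and draws groups $t,\dots,1$. In round $a$ it runs pass $a$ of the algorithm, from the received state, over these groups and the last two blocks. We prove the following by induction on $t$.

*There is a $t$-linear responder $\mathcal R'_t$ of width $96t^2S$ such that, for every partner and every $\|w\|_2\le\sigma_t/N$, the conversations with $\mathcal R_t(w)$ and $\mathcal R'_t(w)$ are within total variation $o(1)$.*

The case $t=q$ gives (ii), using the partner that processes the first block in each pass. For $t=0$ take $\mathcal R'_0=\mathcal R_0$.

**The inductive step.** It suffices to consider deterministic partners. View $\mathcal R_t(w)$ as $T$ players, where player $i$ holds $Z_i=Z_i^t$, followed by $\mathcal R_{t-1}(w')$ with $w'=w-\sigma_t\sum_iZ_i$. With probability $1-o(1)$ we have $\|w'\|_2\le\sigma_{t-1}/N$. Given the $Z_i$, the partner and the players together form a partner of $\mathcal R_{t-1}$. So we may replace $\mathcal R_{t-1}$ by $\mathcal R'_{t-1}$ at a cost of $o(1)$.

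We simulate the resulting system without drawing the $Z_i$ in advance. Until the last player speaks in round $t$, only two kinds of information about them are needed. We draw each from its conditional law given the history.

1. The state that a player passes on.
2. Whenever $\mathcal R'_{t-1}$ measures, the projections of all the $Z_i$ on the span $V$ of its functionals so far. Together with the same measurements of $w$, these determine the answers.

Each step reveals functions of individual $Z_i$, chosen according to the history. Given the history, the $Z_i$ therefore remain independent. The component of $Z_i$ in $V$ is known. Its component in $V^\perp$ is a standard Gaussian conditioned on consistency with the states that player $i$ has passed. Let $\beta_i$ be the Gaussian measure of this condition. These conditional laws are determined by the history, with no further reference to $w$ or to the partner.

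Revealing a state splits one of the conditions into at most $2^S$ parts. This multiplies the conditional expectation of $1/\beta_i$ by at most $2^S$. When $V$ grows, the newly revealed component $a$ of $Z_i$ has density $\beta_i(a)/\beta_i$ with respect to Gaussian measure, where $\beta_i(a)$ is the new value of $\beta_i$. So this step does not increase the expectation of $1/\beta_i$. After the players have spoken in round $t$, we get $\mathbb E\prod_i\beta_i^{-1}\le2^{StT}$.

By Markov's inequality, with probability at least $1-e^{-T}$, Lemma 5.2 applies in $E=V^\perp$ with $h=tS+1$. Let $V'$ be the subspace it gives, and put $V'=\{0\}$ if it does not apply. In round $t$, measure the projection $\tilde w$ of $w$ on $V\oplus V'$. This uses at most $48(tS+1)\le96tS$ new functionals.

The vector $(w-\tilde w)/\sigma_t$ is orthogonal to $V\oplus V'$ and has length at most $1/N$. Hence the conditional law of $w'$ is within $o(1)$ of that of $\tilde w-\sigma_t\sum_iZ_i$. Draw $w'$ from the latter law and give it to $\mathcal R'_{t-1}$, which finishes round $t$.

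In round $t+1$, read $w$. Draw the $Z_i$ from their conditional law given the history and the value $w'$, choosing arbitrarily where that law is undefined. Then continue faithfully. Only the draw of $w'$ was altered, and only by $o(1)$ on average. This defines $\mathcal R'_t$. ∎

# 6 From Segments to Hidden Points

We now build weighted sets that a $q$-round scheme cannot tell apart. Let $\Omega=[0,3]^d$. Implied constants may depend on $d$ and $q$. A *random segment* is $\{b+\tau a:0\le\tau\le1\}$, where $a$ and $b$ are independent and uniform in $[0,1]^d$.

**Lemma 6.1 (smoothing).** Let $F\in L^2(\mathbb R^d)$ and $v\in\mathbb R^d$. Then
$$\mathbb E_{a,b}\Big|\int_0^1\big(F(b+\tau a+v)-F(b+\tau a)\big)d\tau\Big|^2\le4\pi\|v\|_1\|F\|_2^2 .$$

*Proof.* Extend the integration over $b$ to $\mathbb R^d$ and apply Plancherel's theorem. The left side is at most
$$\int|\hat F(\xi)|^2\;\big|e^{2\pi\mathrm i\langle\xi,v\rangle}-1\big|^2\;\mathbb E_a\Big(\frac{\sin\pi\langle a,\xi\rangle}{\pi\langle a,\xi\rangle}\Big)^2d\xi .$$
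The middle factor is at most $4\pi\|\xi\|_\infty\|v\|_1$. The last factor is at most $1/\|\xi\|_\infty$, because this bounds the density of $\langle a,\xi\rangle$ and $\int(\sin(\pi u)/\pi u)^2du=1$. ∎

For an integer $\nu\ge3$, put $\rho=\nu^{-34}$. A *layer* with parameter $\nu$ consists of a random segment and the following points, drawn independently given the segment:

- a *center* $z^*$, uniform on the segment;
- a set $U$ of $\nu^{34}$ *segment points*, uniform on the segment;
- a set $B$ of $\nu^3$ *background points*, uniform in $\Omega$.

**Lemma 6.2 (hiding).** Let $\mathcal G$ be a linear space of measurable functions on $\Omega$ of dimension at most $\nu$, and let $v\in\rho\,\Omega$. With probability $1-O(\nu^{-2})$,
$$g(z^*+v)^2\le\nu^{-14}\sum_{z\in U\cup B}g(z)^2\qquad\text{for all }g\in\mathcal G .$$

*Proof.* Put $\|g\|_B^2=\sum_{z\in B}g(z)^2$. Call $z\in\Omega$ *tame* if $|g(z)|\le\|g\|_B$ for all $g\in\mathcal G$.

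For any $\nu^3+1$ points $z_i$, the leverage scores $\sup_g g(z_i)^2/\sum_lg(z_l)^2$ sum to at most $\nu$. A point that is not tame with respect to the others has score above $1/2$. By symmetry, a fresh uniform point of $\Omega$ fails to be tame with probability at most $2\nu^{-2}$. The point $z^*+v\in\Omega$ is independent of $B$ and has density at most $1$. So it is tame with probability $1-O(\nu^{-2})$.

Now fix $B$. Functions with $\|g\|_B=0$ vanish at tame points. Choose $g_1,\dots,g_l$ that form an orthonormal basis of $\mathcal G$ for $\|\cdot\|_B$ modulo these functions. Put $\phi(z)=(g_1(z),\dots,g_l(z))^T$ at tame points, and $\phi=0$ elsewhere in $\mathbb R^d$. Then $\|\phi\|_2\le1$ everywhere. Each $g\in\mathcal G$ equals $\langle u,\phi\rangle$ at tame points, for some $u$ with $\|u\|_2=\|g\|_B$.

Define
$$Q_v=\int_0^1(\phi\phi^T)(b+\tau a+v)\,d\tau,\qquad\hat Q=\rho\sum_{z\in U}(\phi\phi^T)(z),\qquad A=\hat Q+\sqrt\rho\,I .$$
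Lemma 6.1, applied to each entry, gives $\mathbb E\|Q_v-Q_0\|_F^2=O(\rho)$. Given the segment, $\hat Q$ is an average of $1/\rho$ independent terms with mean $Q_0$ and Frobenius norm at most $1$. So $\mathbb E\|\hat Q-Q_0\|_F^2\le\rho$. Averaging over $z^*$ first, we get
$$\mathbb E\,\|\phi(z^*+v)\|_{A^{-1}}^2=\mathbb E\operatorname{tr}(A^{-1}Q_v)\le\nu+\nu\rho^{-1/2}\,\mathbb E\|Q_v-\hat Q\|_F=O(\nu).$$

By Markov's inequality, $\|\phi(z^*+v)\|^2_{A^{-1}}\le\nu^3$ with probability $1-O(\nu^{-2})$. If also $z^*+v$ is tame, the Cauchy–Schwarz inequality gives
$$g(z^*+v)^2\le\nu^3\,u^TAu\le\nu^3\Big(\rho\sum_{z\in U}g(z)^2+\sqrt\rho\,\|g\|_B^2\Big).$$
Since $\sqrt\rho=\nu^{-17}$, the lemma follows. ∎

**The instance.** Let $r$ be a large integer, and put $\nu_0=r$ and $\nu_t=\nu_{t-1}^{35}$. For a bit $\chi$ we define random weighted sets $I^\chi_t\subseteq\Omega$.

The set $I_0^\chi$ is one point, the *needle*, which is uniform in $[0,1]^d$ and has weight $\chi$. To obtain $I_t^\chi$, draw an independent layer with parameter $\nu=\nu_{t-1}$ and take:

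- the image of $I_{t-1}^\chi$ under $z\mapsto z^*+\rho z$, with the same weights;
- the points of $U\cup B$, with independent Gaussian weights of mean $\nu^{-4}$ and standard deviation $\nu^{-5}$.

Then $I_t^\chi$ has at most $\nu_t$ points. Call it *regular* if, in every layer, all the weights lie in $[0,2\nu^{-4}]$. This fails with probability $O(1/r)$. In a regular instance every weight is at most $1$, and the background points have total weight at most $2t/r$.

The *geometry* of an instance is the list of all its segments, centers and point locations, without the weights. Its law does not depend on $\chi$. A scheme measures a weighted set by choosing measurable functions $g$ on $\Omega$ and receiving the weighted sums $\sum_zw(z)g(z)$.

**Lemma 6.3 (round elimination).** For every $t\le q$ and every $t$-round scheme of width $r$, the joint laws of the geometry and the output on $I_t^0$ and on $I_t^1$ are within total variation $O(1/r)$.

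*Proof.* For $t=0$ the laws are equal. Let $t\ge1$ and $\nu=\nu_{t-1}$, and fix the randomness of the scheme. Let $\mathcal G$ be the span of its first-round functions. The first answer is $\mathsf a+\mathsf b$, where $\mathsf a$ comes from the outer layer $U\cup B$ and $\mathsf b$ comes from the inner instance.

**The first answer hides $\mathsf b$.** The inner instance is independent of the outer layer and has at most $\nu$ points. With probability $1-O(1/r)$, it is regular and the conclusion of Lemma 6.2 holds at all its points. In that case every $g\in\mathcal G$ satisfies
$$\Big|\sum_{z\text{ inner}}w(z)g(z)\Big|\le\frac1\nu\cdot\nu^{-5}\Big(\sum_{z\in U\cup B}g(z)^2\Big)^{1/2}.\tag{5}$$

Condition on the geometry and the inner weights. Then $\mathsf a=\mathsf a_0+J\gamma$ for a fixed vector $\mathsf a_0$, a fixed matrix $J$ and a standard Gaussian vector $\gamma$. Inequality (5) says that $|\langle u,\mathsf b\rangle|\le\|J^Tu\|_2/\nu$ for all $u$. Thus $\mathsf b=Jh$ for some $\|h\|_2\le1/\nu$, and
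$$\mathrm{TV}(\mathsf a+\mathsf b,\mathsf a)\le\mathrm{TV}(\gamma+h,\gamma)\le1/\nu .$$

**Removing the first round.** We build a $(t-1)$-round scheme for $I_{t-1}^\chi$. It draws the geometry of the outer layer, and draws the first answer from the law of $\mathsf a$ without measuring anything. If $t=1$, this completes the simulation.

Otherwise, it computes the second-round functions. In its own first round it measures the embedded inner instance with both the first-round and the second-round functions. Now it knows $\mathsf b$. It draws the outer weights conditioned on $\mathsf a+\mathsf b$ being the answer already given, choosing arbitrarily if this is impossible. It answers all later rounds faithfully. Finally, it returns the simulated output together with the outer geometry.

The new scheme has width at most $r$. Only the law of the first answer was changed, so the simulation has error $O(1/r)$ for each $\chi$, jointly with the whole geometry. The induction hypothesis and the triangle inequality finish the proof. ∎

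# 7 Putting It All Together

We first complete the analysis of the algorithm, and then show that it cannot save a pass. Recall that $q=k\lceil j/2\rceil$.

**Theorem 7.1 ($q+1$ passes suffice).** There is a function $g$ such that the following holds for all $k\ge1$, $0\le j<d$ and $\varepsilon\in(0,1)$. On a stream of length at most $n$, Algorithm 1 with a suitable $m$ makes $q+1$ passes and satisfies:

(i) *(Correctness)* With probability at least $0.9$, its output is an $\varepsilon$-coreset for $\vartheta^+_{k,j}$, and hence for $\vartheta_{k,j}$.

(ii) *(Size)* The output has at most $(d\log M)^{g(j,k)}/\varepsilon^2$ points.

(iii) *(Memory)* It uses at most $(d\log(Mn/\varepsilon))^{g(j,k)}/\varepsilon^2$ bits.

*Proof.* Assume first that all samples are exactly uniform, and condition on good pivots. The cells do not depend on the reserve points. So Step 4 draws $m$ independent points, choosing each copy of $x\in P$ with probability $s(x)$.

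By Lemma 4.1, the function
$$h_\theta(x)=\frac{L(x,\theta)}{\mathfrak S\,s(x)\,L(P,\theta)}$$
takes values in $[0,1]$ on $P$. Its mean under this distribution is $1/\mathfrak S$. Its superlevel sets have the form $\{x:\Pr(x\mid\theta)<e^{-\lambda s(x)}\}$ with $\lambda\in\mathbb R$.

Regard $s(x)$ as an extra input coordinate, and write each Gaussian term as the exponential of a quadratic polynomial. Theorem 2.2(c) shows that these sets have VC-dimension $O(d^4k^4)$. By Theorem 2.2(b), for $m=O(\mathfrak S^2d^4k^4/\varepsilon^2)$ the sample estimates all their measures within $\varepsilon/\mathfrak S$, with probability $0.99$. Integrating over the level shows that it estimates the mean of every $h_\theta$ within $\varepsilon/\mathfrak S$. This is the coreset property.

The bound on the number of cells in Section 4 lets us fix $m$ in advance, and gives (ii).

Each cell is described by a number of pivots and indices that depends only on $j$ and $k$. Membership is tested in exact rational arithmetic. For each cell we filter the stream, keep a counter, and run one sampler of Theorem 2.2(a) per sample. We choose $\delta$ so that the errors of all samplers add up to at most $0.01$. This gives (i) and (iii). ∎

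**Theorem 7.2 ($q$ passes do not suffice).** Fix $k\ge1$ and $1\le j<d$, let $c=35^{-q}/40$, and let $M$ be sufficiently large. Consider a randomized $q$-pass algorithm. Suppose that for every stream of length at most $N^{4q+9}$ and every $\theta\in\vartheta^+_{k,j}$, it estimates $L(P,\theta)$ within a factor of $M^c$ with probability at least $2/3$. Then it uses more than $M^c$ bits.

The same holds with $\vartheta_{k+1,j}$ in place of $\vartheta^+_{k,j}$, even for mixtures with equal weights.

*Proof.* Suppose the algorithm has $S\le M^c$ bits. Put $r=\lfloor M^{4c}\rfloor$. Then $96q^2S\le r$ and $\nu_q\le M^{1/10}$.

**The stream.** Draw $I_q^\chi$, scale it by $M/3$, and round its points down to the grid. Let
$$y_x=N^3+N^5\cdot(\text{total weight of the points rounded to }x).$$
For a regular instance, $y$ satisfies the assumptions of Lemma 5.3, and we run the algorithm on $\mathrm{str}(y)$. Up to a known constant, a linear measurement of $y$ is a measurement of $I_q^\chi$.

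Fix the random string of the algorithm and apply Lemmas 5.3 and 6.3. They show that the joint laws of the geometry and the final state, for $\chi=0$ and $\chi=1$, are within total variation $o(1)$.

**The query.** Split the $q$ segments into $k$ groups of $\lceil j/2\rceil$. The segments of group $i$ have at most $j+1$ endpoints, so they lie in a $j$-dimensional flat $F_i$. Choose $F_i$ as a function of the segments. Gaussian $i$ has its mean at one of these endpoints, variance $M^2$ along $F_i$, and variance $1$ orthogonally to $F_i$. Set $\omega_0=e^{-M}$ and $\omega_i=(1-\omega_0)/k$. This defines $\theta\in\vartheta^+_{k,j}$ from the geometry alone.

Every grid point has $L(x,\theta)\le\ell_0=O(M)$. A rounded segment point is within $\sqrt d$ of some $F_i$, so it has $L(x,\theta)=O(\log M)$.

Given the layers, the needle is uniform in a cube of side $(M/3)\,r/\nu_q\ge M^{9/10}/3$. Each $F_i$ lies in a hyperplane, since $j<d$. With probability $1-o(1)$, the rounded needle is therefore at distance at least $2\sqrt M$ from every $F_i$. By (1), its loss is then at least $M/2$.

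**The gap.** The following bounds hold with probability $1-o(1)$. If $\chi=1$, the needle has multiplicity at least $N^5$, so
$$L(P,\theta)\ge N^5M/2 .$$
If $\chi=0$, we add the losses of the $N^3$ extra copies of each grid point, of the background points, and of the segment points:
$$L(P,\theta)\le N^4\cdot O(M)+N^5\cdot\frac{2q}r\cdot O(M)+N^5\nu_q\cdot O(\log M)=O(N^5M/r).$$

The ratio between the two cases is $\Omega(r)$, which exceeds $M^{2c}$. The stream and the query are independent of the random string. So comparing the estimate with a fixed threshold recovers $\chi$ with probability $2/3-o(1)$. This contradicts the total variation bound.

**No noise component.** Replace the noise by a Gaussian with mean $(-M,\dots,-M)$ and covariance $MI$, and give all $k+1$ Gaussians equal weights. The negative logarithm of the new term is $O(M)$ on $X$. It is at least $M$ on $[0,M]^d$, which contains the needle. The argument is otherwise unchanged. ∎

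For fixed $d,k,j$, let $\operatorname{passes}(\vartheta)$ be the least number of passes with which a $\frac12$-coreset for $\vartheta$ can be computed in $\log^{O(1)}(Mn)$ bits, with probability at least $2/3$.

**Corollary 7.3.** For all $k\ge1$ and $0\le j<d$,
$$\operatorname{passes}(\vartheta^+_{k,j})=k\lceil j/2\rceil+1,$$
$$(k-1)\lceil j/2\rceil+1\le\operatorname{passes}(\vartheta_{k,j})\le k\lceil j/2\rceil+1 .$$
For Gaussians of any shape, $\lceil j/2\rceil=\lfloor d/2\rfloor$.

*Proof.* A coreset answers every query, so Theorems 7.1 and 7.2 apply. When a stated lower bound equals $1$, it is trivial. ∎

**Corollary 7.4 (projective clustering).** Consider the loss $\min\{\Lambda,\min_i\operatorname{dist}^2(x,F_i)\}$, where the query consists of $k$ flats of dimension $j<d$ and a cap $\Lambda\in(0,\infty]$. The number of passes is exactly $k\lceil j/2\rceil+1$. If $\Lambda=\infty$ in all queries, it lies between $(k-1)\lfloor j/2\rfloor+1$ and $k\lceil j/2\rceil+1$.

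*Proof.* Put $\ell_0=\Lambda$ and $\ell_i(x)=\operatorname{dist}^2(x,F_i)=\frac12\|x-\mu_i\|_A^2$, where $\mu_i\in F_i$ and $A$ is twice an orthogonal projection of rank $d-j$. Lemma 3.4 applies to $A$. So the proofs of Lemma 4.1 and Theorem 7.1 go through, since points and queries of zero loss need no bound. The proof of Theorem 7.2 goes through with $\Lambda=M$.

For the lower bound without a cap, assume $j,k\ge2$. Start from the capped problem in $\mathbb R^j\subset\mathbb R^d$ with $k-1$ flats of dimension $j-1$. Extend each flat in the direction $e_{j+1}$, and add the flat $\mathbb R^j+\sqrt\Lambda\,e_{j+1}$. On $\mathbb R^j$, the uncapped loss of these $k$ flats equals the original capped loss. ∎

# 8 Conclusion and Open Problems

Under insertions, the shapes of the Gaussians affect only the size of the coreset. Under deletions, they determine how often the data must be read. Spheres need one pass, however many there are. Gaussians of any shape need $\lfloor d/2\rfloor$ passes each, up to an additive term that does not depend on $k$.

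**Limitations.** The exponent $g(j,k)$ is large and the exponent $c$ is small; we did not optimize them. The hard streams contain points of polynomially large multiplicity. The lower bound concerns queries that arrive after the last pass, which is the task a coreset must support. It does not apply to algorithms that only return one nearly optimal mixture.

**Open problems.** Three questions remain.

1. What is the exact number of passes without a noise component? For $k=1$ the lower bound of Corollary 7.3 is the truth for answering queries, since the moments of order at most two determine the likelihood.
2. Can passes be saved when all multiplicities are $0$ or $1$?
3. How many passes are needed just to approximate the maximum-likelihood mixture?
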